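# Approximately Preserving Personalized PageRank for All Restart Probabilities at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Vattani, Chakrabarti and Gurevich showed that the Personalized PageRank Values (PPVs) among any $k$ nodes of a weighted directed graph are reproduced exactly by a graph on $k+1$ nodes. Their graph is built for one restart probability. We show that a single small graph serves all restart probabilities approximately. For $0<\delta\le\varepsilon\le 1/2$, a weighted directed graph with $O(\frac k\varepsilon\log\frac k\delta)$ nodes preserves the PPV matrix, as an operator in the maximum norm, with relative error $\varepsilon$ and additive error $\delta$. This size is optimal up to a constant factor when $\varepsilon\le 1/10$ and $\delta\le\min(\varepsilon^2,1/k)$. With $O(\frac{k^2}\varepsilon\log^5\frac k\delta)$ nodes, the same errors hold for each PPV separately. Neither bound depends on the size or the weights of the original graph, and we show that exactness cannot be retained at such sizes.

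## 1. Introduction

Suppose a small graph is to stand in for a large graph $G$ while a ranking or clustering method is tuned. The main theorem of Vattani et al. (2011, Theorem 4) supplies one. For every set $S$ of $k$ nodes and every restart probability $\alpha$, some graph on $S$ and one sink has the same PPVs on $S$ as $G$. But $\alpha$ is itself a parameter to be tuned, and each new value requires going back to $G$. We exchange the quantifiers: the small graph is built first, and $\alpha$ is chosen afterwards.

**Excursions.** A walk that leaves $S$ may spend $t$ steps outside before it returns. For fixed $\alpha$, this delay is a factor $(1-\alpha)^t$ that can be folded into an edge weight. For unknown $\alpha$, the small graph must imitate the delay itself. We do this with *clocks*, which are paths of nodes with self-loops.

**Time Scales.** The difficulty is that $G$ may have delays on arbitrarily many scales, and all are visible as $\alpha\to0$. We first group the excursions so that $O(k)$ clocks suffice. We then show that each clock needs only a bounded number of nodes, however many scales it spans.

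**Results.** Let $P^G$ be the $k\times k$ matrix of PPVs on $S$, and let $0<\delta\le\varepsilon\le1/2$.

(1) We construct a weighted directed graph $H$ with $O(\frac k\varepsilon\log\frac k\delta)$ nodes such that
$$\|P^Hx-P^Gx\|_\infty\le\varepsilon\|P^Gx\|_\infty+\delta\|x\|_\infty$$
for all $\alpha\in(0,1)$ and all $x\in\mathbb R^S$ (Sections 5.1–5.3).

(2) With $O(\frac{k^2}\varepsilon\log^5\frac k\delta)$ nodes, we preserve every PPV $p$ on $S$ to within $\varepsilon p+\delta$, again for all $\alpha$ (Section 5.4).

(3) Let $\varepsilon\le1/10$. The size in (1) is optimal up to a constant when $\delta\le\min(\varepsilon^2,1/k)$, even for undirected $G$. The size in (2) is optimal up to a power of $\log(k/\delta)$ when $k\ge2$ and $\delta\le\varepsilon/(2k)$ (Section 4).

(4) The passage from exact to approximate values is forced. Exactness at one value of $\alpha$ and error $1/10$ at another can require $\Omega(n/\log n)$ nodes for an $n$-node graph (Section 4).

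## 2. Related Work

The closest work is that of Vattani et al. (2011), whose node removal is a form of stochastic complementation (Meyer, 1989). Later work approximates Schur complements quickly and sparsely, for undirected graphs (Durfee et al., 2017; Fahrbach et al., 2020) and Eulerian graphs (Cohen et al., 2018). These methods treat one matrix, and hence one $\alpha$. Singular value sparsifiers (Ahmadinejad et al., 2023) approximate walks of all lengths, but keep every node. Compression for PPVs is also the subject of a thesis by Schlüter (2025), whose full text we have not seen.

Model reduction does consider many time scales at once. Fornace and Lindsey (2025) compress reversible chains onto selected states, with an error governed by an instance-dependent Nyström error. Leiter and Zelazo (2026) study structure-preserving reduction of networks in the $H_\infty$ norm. We know of no earlier size bound, in terms of $k$ and the accuracy alone, that covers all directed graphs and all $\alpha$.

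Several of our ingredients are classical. A clock is a discrete Coxian distribution (Cox, 1955). Letting one state represent a quickly mixing cluster, scale after scale, is standard in metastability; see Betz and Le Roux (2016) for an asymptotic treatment. Lemma 5 is a quantitative variant that holds at all $\alpha$ simultaneously. The stability of Markov chains under entrywise relative perturbations goes back at least to O'Cinneide (1993).

## 3. Preliminaries

Let $G$ have node set $V$, with $|V|=n$, and row-stochastic weight matrix $W$. Self-loops are allowed. Let $w$ be the least positive entry of $W$. Throughout,
$$z=1-\alpha,\qquad s=\alpha/(1-\alpha),\qquad\text{so that}\quad z=1/(1+s).$$
The PPV $\mathbf p_i^G(j)$ is entry $(i,j)$ of $\alpha(I-zW)^{-1}=s(sI+I-W)^{-1}$. We write $\|\cdot\|$ for the maximum norm of a vector and the maximum absolute row sum of a matrix. The all-ones vector is $\mathbf 1$, and $\mathbf 1_i$ is a unit vector. All constants in $O(\cdot)$ are absolute.

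**Forests.** Let a square matrix $M$ have off-diagonal entries $-m_{ij}\le0$ and row sums $\kappa_i>0$. In a rooted forest, each index is a root or selects one outgoing edge, and there are no cycles. Its weight is the product of $m_{ij}$ over its edges and $\kappa_i$ over its roots. The matrix-forest theorem (Chaiken, 1982) states that $\det M$ is the total weight of all rooted forests, and that $(M^{-1})_{ij}\kappa_j\det M$ is the weight of those in which the path from $i$ ends at the root $j$.

Consequently, the PPVs of an $N$-node graph have the form
$$\mathbf p_i(j)=Q_{ij}(s)/Q(s),\tag{1}$$
where $Q$ is a polynomial with terms of degrees $1,\dots,N$, and each coefficient of $Q_{ij}$ lies between $0$ and the corresponding coefficient of $Q$.

**Systems.** A *system* $f$ on $S$ consists of rates $f_{ij}(t)\ge0$ of *excursions* from $i$ to $j$ of length $t=0,1,\dots$, and loss rates $f_i(\infty)\ge0$. The totals $R_i=f_i(\infty)+\sum_{j,t}f_{ij}(t)$ must be finite. Put
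$$\Phi=\sum_t z^tf(t),\quad M=sI+\operatorname{diag}(R)-\Phi,\quad \Gamma=M^{-1},\quad P=s\Gamma.$$
The row sums of $M$ are
$$\kappa_i=s+f_i(\infty)+\sum_{j,t}f_{ij}(t)(1-z^t).$$
With $U=V\setminus S$, the system of $G$ has $f(0)=W_{SS}$ and $f(t)=W_{SU}W_{UU}^{t-1}W_{US}$, with loss rates that make $R_i=1$. Its matrix $M$ is the Schur complement of $sI+I-W$ on $S$, so $P=P^G$.

We view $M$ as a continuous-time chain with jump rates $\Phi_{ij}$ and killing rates $\kappa_i$. Let $h_{ij}$ be its probability of reaching $j$ from $i$, and let $\gamma_{ij}=1-h_{ij}h_{ji}$. We use three facts.

**(F1)** We have $\Gamma\ge0$, $\Gamma\kappa=\mathbf 1$ and $\Gamma_{ij}=h_{ij}\Gamma_{jj}$. In particular $\|P\|\le1$. Since $h_{ij}\ge h_{ir}h_{rj}$, the numbers $\gamma_{ij}$ satisfy the triangle inequality.

**(F2)** Each $h_{ij}$ is a sum over paths of products of factors $\Phi_{ab}/(s+R_a)$. These factors are nonnegative, convex and nonincreasing in $s$. Hence $\gamma_{ij}$ is nondecreasing in $s$, and $1/\Gamma_{ii}=s+R_i-\sum_j\Phi_{ij}h_{ji}$ is positive, concave and nondecreasing.

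**(F3)** For $i\ne j$, write the Schur complement of $M$ on $\{i,j\}$ as
$$\begin{pmatrix}D_{ij}&-A_{ij}\\-A_{ji}&D_{ji}\end{pmatrix}.$$
Here $A_{ij}$ is the rate of trips from $i$ that reach $j$ before returning. Likewise, $s+R_i-D_{ij}$ is the rate of trips that return before reaching $j$. Thus $A_{ij}$ is nonincreasing in $s$ and $D_{ij}$ is nondecreasing. Let $e_{ij}$ be the first of these rates in the chain with $s=0$. It does not depend on the lengths of the excursions, and
$$A_{ij}\le e_{ij}\le R_i,\qquad D_{ij}\ge s+e_{ij}.$$
These inequalities persist when a nonnegative diagonal matrix is added to $M$. Inverting the $2\times2$ matrix gives
$$h_{ij}=\frac{A_{ij}}{D_{ij}},\quad \frac{\Gamma_{ij}}{\Gamma_{ii}}=\frac{A_{ij}}{D_{ji}},\quad \frac{\Gamma_{jj}}{\Gamma_{ii}}=\frac{D_{ij}}{D_{ji}},\quad \gamma_{ij}=\frac1{\Gamma_{ii}D_{ij}}.$$
Both $\Gamma_{ii}$ and $D_{ij}$ are ratios of principal minors of $M$.

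## 4. Limits of small graphs

In this section $H$ is any weighted directed graph whose nodes include $S$. We first show that exactness must be given up.

**Observation 1.** *For $n\ge3$ there is an $n$-node graph with $|S|=2$ such that any $H$ that is exact at $\alpha=1/2$, and has entrywise error at most $1/10$ at $\alpha=1/n$, has at least $(n-3)/\log_2(n-1)$ nodes.*

*Proof.* Take a directed path from $i$ to $j$ with a loop at $j$, so that $\mathbf p^G_i(j)=(1-\alpha)^{n-1}$. At $\alpha=1/n$, that is $s=1/(n-1)$, we have $\mathbf p_i^H(j)\ge1/e-1/10>1/4$. If $H$ has $N$ nodes, (1) gives $\mathbf p_i^H(j)\ge\frac14(n-1)^{-N}$ at $s=1$. This value must equal $2^{-(n-1)}$. ∎

Next we bound the cost of approximation.

**Theorem 2.** *Let $0<\delta<\varepsilon\le1/10$, and consider the requirement*
$$|\mathbf p_i^H(j)-\mathbf p_i^G(j)|\le\varepsilon\,\mathbf p_i^G(j)+\delta\quad\text{for all }\alpha\in(0,1).\tag{2}$$

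*(a) For every $k$, there is a weighted undirected $G$ with $|S|=k$ for which (2), imposed only for $i=j\in S$, forces $H$ to have at least $\frac k{10\varepsilon}\ln\frac\varepsilon\delta$ nodes.*

*(b) If $k\ge2$ and $\delta<\varepsilon/k$, there is a weighted directed $G$ with $|S|=k$ for which (2), imposed for all $i,j\in S$, forces at least $\frac{\lfloor k/2\rfloor^2}{10\varepsilon}\ln\frac\varepsilon{k\delta}$ nodes.*

The reason is that every scale at which some PPV changes costs a node.

**Lemma 3.** *Let $\beta>1$ and $\lambda_\ell=\beta^{-4\ell}$ for $1\le\ell\le J$. Suppose that, for each $\ell$, some PPV of $H$ differs by more than $4/(\beta-1)$ between $s=\lambda_\ell/\beta$ and $s=\beta\lambda_\ell$. Then $H$ has more than $J$ nodes.*

*Proof.* Let $d(s)$ be the highest degree of a largest term of $Q(s)$ in (1). It is nondecreasing in $s$. Suppose $d(\lambda_\ell/\beta^2)=d(\beta^2\lambda_\ell)=d$. Then on $[\lambda_\ell/\beta,\beta\lambda_\ell]$, the terms of degree $d\pm a$ are each at most $\beta^{-a}$ times the term of degree $d$. By (1), every PPV stays within $2/(\beta-1)$ of a constant there, a contradiction. So $d$ increases across each of $J$ intervals with disjoint interiors. ∎

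*Proof of Theorem 2.* Let $u_m=u_1(1+10\varepsilon)^{1-m}$, with $u_1=1$ in (a) and $u_1=1/k$ in (b). The number $m^*$ of indices $m\ge1$ with $u_m\ge\delta/\varepsilon$ is at least $\ln(\varepsilon u_1/\delta)/(10\varepsilon)$. Each auxiliary node $v$ below receives its own value $\lambda_v$ from $\lambda_1,\dots,\lambda_J$, and has a loop of weight $1-\lambda_v$.

For (a), give each $i\in S$ leaves $v_1,\dots,v_{m^*}$ with $\lambda_{v_m}$ decreasing in $m$. Put $c_m=1/u_{m+1}-1/u_m$. The edge $(i,v_m)$ has weight $c_m\lambda_{v_m}$, and its reverse has weight $\lambda_{v_m}$. For large $\beta$, a loop at $i$ takes the remaining weight. A chain on a star is reversible, so this is the walk on an undirected graph. The Schur complement formula gives
$$\mathbf p^G_i(i)=\Big(1+\sum_m\frac{c_m\lambda_{v_m}}{s+\lambda_{v_m}}\Big)^{-1}.$$

For (b), take $\lfloor k/2\rfloor$ sources and $\lfloor k/2\rfloor$ absorbing targets, with one isolated node if $k$ is odd. Join each source $i$ to each target $j$ by an edge of weight $u_{m^*+1}$, and by paths $i\to v_m\to j$ for $m\le m^*$. The first edge of such a path has weight $c_m=u_m-u_{m+1}$, and now $\lambda_{v_m}$ increases with $m$. The remaining weight of $i$ goes to a sink. Then
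$$\mathbf p^G_i(j)=z\Big(u_{m^*+1}+\sum_m\frac{c_m\lambda_{v_m}}{s+\lambda_{v_m}}\Big).$$

In both cases, as $\beta\to\infty$, the values at $s=\beta^{\pm1}\lambda_{v_m}$ tend to $u_m$ and $u_{m+1}$ in some order. These differ by at least $5\varepsilon u_m$, while (2) allows error at most $2\varepsilon u_m+o(1)$ at each. So the PPV of $H$ changes by at least $\delta-o(1)$, where $o(1)$ does not depend on $H$. For large $\beta$, Lemma 3 applies with $J=km^*$ or $J=\lfloor k/2\rfloor^2m^*$. ∎

## 5. Preserving PPV for all restart probabilities

Our main theorem meets the first lower bound.

**Theorem 4.** *Let $G$ be a weighted directed graph, $S$ a set of $k$ of its nodes, and $0<\delta\le\varepsilon\le1/2$. There is a weighted directed graph $H$ with $O(\frac k\varepsilon\log\frac k\delta)$ nodes, including $S$, such that*
$$\|P^Hx-P^Gx\|\le\varepsilon\|P^Gx\|+\delta\|x\|\quad\text{for all }\alpha\in(0,1),\ x\in\mathbb R^S.$$
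*It can be computed with a number of arithmetic operations polynomial in $n$, $1/\varepsilon$, $\log(1/\delta)$ and $\log(1/w)$.*

Sign vectors $x$ show that every PPV vector, restricted to $S$, has $\ell_1$ error at most $\varepsilon\|P^G\|+\delta$. Unit vectors give $|\mathbf p_i^H(j)-\mathbf p^G_i(j)|\le\varepsilon\,\mathbf p_j^G(j)+\delta$. So by Theorem 2(a), the optimal size is $\Theta(\frac k\varepsilon\log\frac1\delta)$ when $\varepsilon\le1/10$ and $\delta\le\min(\varepsilon^2,1/k)$.

Fix $\eta=c\delta/k^3$ for a small constant $c>0$, and put $\zeta=\eta^4$.

> **Algorithm 1** ClockInsertion
>
> **Input:** $G,S,\varepsilon,\delta$. **Output:** $H$.
>
> 1. Form the system of $G$ and discard extremely long excursions.
> 2. At each scale $2^\ell$, cluster $S$, and move the excursions of length at least $2^\ell$ to one node of each cluster (Section 5.1).
> 3. Replace each resulting group of excursions by a clock (Section 5.2).
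> 4. Add the excursions of length $0$ as edges, send the loss rates to a sink, and complete each out-weight to $1$ with a loop.

### 5.1. Grouping the excursions

If two nodes reach each other quickly, one can take over the long excursions of the other.

**Lemma 5.** *Let $i\ne r$, $\sigma>0$, $\tau\ge1$ and $0<\theta\le1/6$. Suppose $\gamma_{ir}(\sigma)\le\theta$ and $(1+\sigma)^{-\tau}\le\theta$. For $\lambda>0$, form $f'$ by adding $\lambda f_{ij}(t)$ to $f_{rj}(t)$ and setting $f_{ij}(t)$ to zero, for all $j$ and all finite $t\ge\tau$. There is a $\lambda$ such that $R'_r\le(1+3\theta)R_r$ and, for every $s>0$:*

*(a) each principal minor of $M$ changes by a factor $e^{\pm O(\theta)}$;*

*(b) each entry of $P$ changes by $O(\theta)$.*

*Proof.* Write $\approx$ for entrywise equality up to factors $e^{\pm O(\theta)}$. Let $q$ be the total rate of the removed excursions; we may assume $q>0$. Let $\nu=\sum_{t\ge\tau}z^tf_{i\cdot}(t)$, a row vector. Then $\nu\mathbf 1\le q$, and $\nu\mathbf 1\le\theta q$ for $s\ge\sigma$.

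Let $M^\circ,\kappa^\circ,A,D,e$ refer to the system with these excursions deleted. Put
$$N=M^\circ+q\mathbf 1_i\mathbf 1_i^{\top},\qquad N'=M^\circ+\lambda q\mathbf 1_r\mathbf 1_r^{\top}.$$
Then $M=N-\mathbf 1_i\nu$ and $M'=N'-\lambda\mathbf 1_r\nu$.

*Choice of $\lambda$.* At $s=\sigma$, a walk from $i$ that reaches $r$ either does so before attempting a removed excursion, or survives its first attempt. Hence
$$\frac{A_{ir}}{D_{ir}+q}\ge1-2\theta,\qquad\frac{A_{ri}}{D_{ri}}\ge1-\theta\qquad(s=\sigma).$$
By (F3), $e_{ir}$ and $e_{ri}$ are positive, $q\le3\theta e_{ir}$, and
$$A_{ir}\approx D_{ir}\approx e_{ir},\qquad A_{ri}\approx D_{ri}\approx e_{ri}\qquad(s\le\sigma).\tag{3}$$
Set $\lambda=e_{ri}/e_{ir}$. Then $\lambda q\le3\theta e_{ri}\le3\theta R_r$.

*Part (a).* Fix any $s$. Add an arbitrary nonnegative diagonal matrix $X$ to all of $M^\circ,M,M',N,N'$, keeping the notation. The Schur complements of $N$ and $N'$ on $\{i,r\}$ have determinants $\Delta+qD_{ri}$ and $\Delta+\lambda qD_{ir}$, where $\Delta=D_{ir}D_{ri}-A_{ir}A_{ri}$.

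Write $D_{ir}=(1+x)e_{ir}$ and $D_{ri}=(1+y)e_{ri}$, with $x,y\ge0$. By (F3), $\Delta\ge e_{ir}e_{ri}(x+y)$. The two determinants therefore differ by $qe_{ri}|x-y|\le3\theta\Delta$. The two adjugates agree entrywise up to a factor $1+3\theta$.

Block inversion writes each of $N^{-1},N'^{-1}$ as $B_0+B_1\Sigma^{-1}B_2$. Here $\Sigma$ is the respective Schur complement, and $B_0,B_1,B_2\ge0$ are common to both. Thus $N^{-1}\approx N'^{-1}$, and also $\det N\approx\det N'$.

Next, $\det M=b\det N$ and $\det M'=b'\det N'$, with $b=1-\nu N^{-1}\mathbf 1_i$ and $b'=1-\lambda\nu N'^{-1}\mathbf 1_r$. The row sums of $N$ and $N'$ give
$$qN^{-1}\mathbf 1_i=\mathbf 1-N^{-1}\kappa^\circ,\qquad\lambda qN'^{-1}\mathbf 1_r=\mathbf 1-N'^{-1}\kappa^\circ.\tag{4}$$
Therefore
$$qb=(q-\nu\mathbf 1)+\nu N^{-1}\kappa^\circ\approx(q-\nu\mathbf 1)+\nu N'^{-1}\kappa^\circ=qb'.$$
So $\det M\approx\det M'$, uniformly in $X$. Letting selected entries of $X$ tend to infinity proves (a).

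*Part (b).* Take $X=0$. The Sherman–Morrison formula gives
$$\Gamma=N^{-1}+\frac{(N^{-1}\mathbf 1_i)(\nu N^{-1})}b,\qquad\Gamma'=N'^{-1}+\frac{(\lambda N'^{-1}\mathbf 1_r)(\nu N'^{-1})}{b'}.$$
The vectors $N^{-1}\mathbf 1_i$ and $\lambda N'^{-1}\mathbf 1_r$ equal $B_1(D_{ri},A_{ri})^\top$ and $B_1(\lambda A_{ir},\lambda D_{ir})^\top$, each divided by its $\det\Sigma$. For $s\le\sigma$, (3) now gives $\Gamma\approx\Gamma'$.

For $s\ge\sigma$, use $P-sN^{-1}=(N^{-1}\mathbf 1_i)(\nu P)$. By (4), its entries lie in $[0,\theta]$. The same holds for $P'-sN'^{-1}$. Finally, $sN^{-1}\approx sN'^{-1}$, and their entries are at most $1$. ∎

Applying this at successive scales leaves few groups.

**Lemma 6.** *There is a system $f$ with all $R_i\le1$ and $\|P-P^G\|=O(k^3\eta)$ for all $s$, whose excursions of positive length fall into fewer than $2k$ groups. Each group has a common start $r$, an integer bound $B$ on its lengths, and a number $K>0$, such that for all $s$:*

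*(a) $\Gamma_{rr}\,K\min(1,sB)\le2/\eta$;*

*(b) in every system with the same numbers $e_{ij}$ as $f$, row $r$ of $P$ sums to at most $\frac{2k}\eta\cdot\frac{s+K}{\kappa_r}$.*

*Proof. Trimming.* From any node that can reach $S$, the walk in $G$ does so within $n$ steps with probability at least $w^n$. Hence there is $\ell^*=O(n\log(2/w)+\log(1/\eta))$ such that $2^{\ell^*}\ge n$ and
$$\sum_j\sum_{t\ge2^{\ell^*}}tf_{ij}(t)\le\eta w^n\quad\text{for all }i.$$
Delete the excursions of length at least $2^{\ell^*}$. A nonzero $\Phi_{ij}$ is at least $w^nz^n$, so it loses at most an $\eta$ fraction. So does $\kappa_i$, because $1-z^t\le st$ and $\kappa_i\ge s$.

Then multiply all rates by $1-18k^2\eta$. By the forest theorem, entries of $\Gamma$ have changed by factors $1\pm O(k^3\eta)$. Call the result $f^0$.

*Clustering.* For $0\le\ell<\ell^*$ put $\sigma_\ell=1/(\eta2^\ell)$. Join $i$ and $j$ if $\gamma_{ij}(\sigma_\ell)\le\eta$ in $f^0$, and let $\Pi_\ell$ be the partition into connected components. By (F2), the partitions coarsen as $\ell$ grows, so fewer than $2k$ distinct classes occur. A class $C$ occurs during an interval $\ell_1\le\ell\le\ell_2$. Let its *root* be a node $r\in C$ maximizing $\Gamma_{rr}(\sigma_{\ell_1})$ in $f^0$.

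For $\ell=0,1,\dots$, use Lemma 5 to move all excursions of length at least $2^\ell$ to the root of the class of $\Pi_\ell$ in which they start. Take $\sigma=\sigma_\ell$, $\tau=2^\ell$ and $\theta=2k\eta$. After level $0$, each move leaves the root of a class that has just disappeared. So there are at most $3k$ moves.

We check the hypotheses. First, $(1+\sigma_\ell)^{-2^\ell}\le\eta$. Second, within a class, $\gamma(\sigma_\ell)\le k\eta$ in $f^0$ by (F1). Inductively, Lemma 5(a) and (F3) show that all $\gamma_{ij}$ and $\Gamma_{ii}$ stay within factors $1\pm O(k^2\eta)$ of their values in $f^0$. So $\gamma(\sigma_\ell)\le\theta$ when the move is made.

Let $f$ be the final system. It has $R_i\le(1-18k^2\eta)(1+3\theta)^{3k}\le1$. Lemma 5(b) and the trimming bound give $\|P-P^G\|=O(k^3\eta)$.

*Groups.* The group of $C$ consists of the excursions from its root $r$ with lengths in $[2^{\ell_1},B)$, where $B=2^{\ell_2+1}$. These groups partition the excursions of positive length. Put $K=1/\Gamma_{rr}(\sigma_{\ell_2})$ in $f$. By (F2), $1/\Gamma_{rr}(s)\ge K\min(1,s/\sigma_{\ell_2})$. Since $\sigma_{\ell_2}=2/(\eta B)$, this proves (a).

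If $j\notin C$, then $\gamma_{rj}(\sigma_{\ell_2})\ge\eta/2$, so $e_{rj}\le D_{rj}(\sigma_{\ell_2})\le2K/\eta$. If $j\in C\setminus\{r\}$, then at $\sigma_{\ell_1}$ we have $\Gamma_{jj}\le2\Gamma_{rr}$ and $h_{jr}\ge1/2$. Hence
$$e_{rj}\le D_{rj}\le2D_{jr}\le4A_{jr}\le4e_{jr}.$$
In any system, (F1) and (F3) give $P_{rr}\le s/\kappa_r$ and
$$P_{rj}\le\frac1{\kappa_r}\cdot\frac{s\,e_{rj}}{s+e_{jr}}.$$
The last fraction is at most $2K/\eta$ for $j\notin C$ and at most $4s$ for $j\in C\setminus\{r\}$. Summing proves (b). ∎

### 5.2. Constructing a clock

Consider a set of excursions that start at $r$ and have lengths in $\{1,\dots,B\}$. A clock is given by a set $Y$ of integer *ticks* $0=y_0<\dots<y_m=B$, with gaps $d_a=y_a-y_{a-1}$.

Round each length $t$ at random to a neighboring tick, with mean $t$. Let $F_a(j)$ be the rate of excursions to $j$ rounded to $y_a$. Let $F_{\ge a}$ be the total rate rounded to $y_a$ or later. Create a node $c_a$ for each $a\ge1$ with $F_{\ge a}>0$, and use these edges:

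- from $r$: weight $F_0(j)$ to each $j$, and weight $F_{\ge1}$ to $c_1$;
- from $c_a$: a loop of weight $1-1/d_a$, weight $F_a(j)/(d_aF_{\ge a})$ to each $j$, and weight $F_{\ge a+1}/(d_aF_{\ge a})$ to $c_{a+1}$.

The total rate from $r$ to each $j$ is unchanged. The stay at $c_a$ is geometric, with expected discount $1/(1+sd_a)$. So the clock replaces the discount $z^t$ by $\psi_Y(t)$, where
$$\psi_Y(y_a)=\prod_{b\le a}\frac1{1+sd_b}$$
and $\psi_Y$ is linear between ticks.

**Lemma 7.** *(a) $\psi_Y(t)$ is convex in $t$, and nonincreasing in $t$ and in $s$.*

*(b) Adding ticks never increases $\psi_Y$, and $\psi_Y(t)\ge z^t$.*

*(c) If all gaps below a tick $x\ge1$ are at most $\Delta+1$, then*
$$1-\frac{z^x}{\psi_Y(x)}\le\frac{\alpha^2x\Delta}2,\qquad\psi_Y(x)-z^x\le\frac{108\Delta}x\min\Big((sx)^2,\frac1{sx}\Big).$$

*Proof.* The slope on the $a$-th gap is $-s\psi_Y(y_a)$, and the value at each tick is nonincreasing in $s$. This gives (a).

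A new tick $u$ between ticks $x<y$ has value $\psi_Y(x)/(1+s(u-x))$. By convexity in $u$, this lies below the old chord. Later values also decrease, since $(1+sd)(1+sd')\ge1+s(d+d')$. When all integers are ticks, $\psi_Y(t)=z^t$. This gives (b).

For (c), $(1+sd)z^d$ is the probability of at most one success in $d$ trials of probability $\alpha$. It is therefore at least $1-\alpha^2d(d-1)/2$. Multiplying over the gaps proves the first inequality, and hence the bound involving $(sx)^2$.

It remains to prove the bound involving $1/(sx)$. If $\Delta<1$, the error is zero. If $\Delta\ge x/12$, use $\psi_Y(x)\le1/(sx)$. Otherwise all gaps are below $x/6$, so they split into three sets, each of total length at least $x/6$. Then $\psi_Y(x)\le(6/(sx))^3$, and the first inequality finishes the proof. ∎

Let $\mu(t)$ be the total rate of the excursions of length $t$, and put
$$g=\sum_t\mu(t)(1-z^t),\qquad g_Y=\sum_t\mu(t)(1-\psi_Y(t))\le g.$$
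Given $K>0$, call the clock *saturated* at $s$ if $g_Y\ge(s+K)/(2\zeta)$. By Lemma 6(b), the PPVs from the start of a saturated clock are negligible, so its accuracy will not matter.

**Lemma 8.** *Let $\zeta\le\epsilon\le\epsilon_0$, where $\epsilon_0>0$ is a small constant. For all $\mu,B,K$ there is a clock with $O(\epsilon^{-1}\log(1/\zeta))$ ticks that, at every $s>0$, is saturated or satisfies*
$$g-g_Y\le O(\epsilon)\,g+\zeta\big(s+K\min(1,sB)\big).$$

*Proof. Coarse ticks.* Put $\rho=\zeta^2$ and
$$L(t)=\sum_{u\le t}u\mu(u),\qquad T(t)=\sum_{u\ge t}\mu(u).$$
The *levels* are $\rho(1+\epsilon)^a$ for $a=0,1,\dots$, up to the first that is at least $1/\rho$. The coarse ticks are $0$, $B$ and, for each level $v$, the following points of $\{1,\dots,B\}$ when they exist:

- the least $t$ with $L(t)\ge v$;
- the greatest $t$ with $T(t)\ge vK$.

Round each length $t$ to a neighboring coarse tick $\bar t$, with mean $t$. Let $\bar\mu,\bar g,\bar L,\bar T$ refer to the rounded lengths. By convexity, $\bar g\le g$. We claim that if $\bar g<(s+K)/\zeta$, then
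$$g-\bar g\le4\epsilon g+\rho\big(s+K\min(1,sB)\big).\tag{5}$$

The function $\varphi(t)=(1-z^t)/t$ decreases to $0$ and satisfies $sz^t\le\varphi(t)\le s$. Summation by parts gives
$$g=\sum_{t\ge1}L(t)\big(\varphi(t)-\varphi(t+1)\big)=\sum_{t\ge1}T(t)(z^{t-1}-z^t).\tag{6}$$
For consecutive coarse ticks $x<y$, the lengths between them contribute $\sum_{x<t<y}\mu(t)(\mathbb Ez^{\bar t}-z^t)$ to $g-\bar g$. Assign the gap to the first applicable case.

1. $L(x)<\rho$. Then $L(y-1)<\rho$. Each length has error at most $st$, so all these gaps contribute at most $\rho s$.
2. $T(y)<\rho K$. Then $T(x+1)<\rho K$, so all these gaps contribute at most $\rho K\min(1,sB)$.
3. $L(x)<1/\rho$. Then $L(y-1)\le(1+\epsilon)L(x)$. Each length has error $t\varphi(t)-\mathbb E[\bar t\varphi(\bar t)]\le t(\varphi(x)-\varphi(y))$. The gap contributes at most $\epsilon L(x)(\varphi(x)-\varphi(y))$. By (6), the total is at most $\epsilon g$.
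4. $T(y)<K/\rho$. Then $T(x+1)\le(1+\epsilon)T(y)$. The gap contributes at most $\epsilon T(y)(z^x-z^y)$. By (6), the total is at most $\epsilon g$.
5. Otherwise,
$$\frac{s+K}\zeta>\bar g\ge L(x)\varphi(x)+T(y)(1-z^y)\ge\frac{sz^x+K(1-z^y)}\rho.$$
So $z^x<\zeta$ or $1-z^y<\zeta$. In the former case, each length has error at most $z^x\le2\zeta(1-z^t)$. In the latter, $\mathbb E(1-z^{\bar t})\ge t\varphi(y)\ge stz^y\ge(1-\zeta)(1-z^t)$. The total is at most $2\zeta g$.

This proves (5).

*Fine ticks.* Put $\Lambda(y)=\sum_x\bar\mu(x)\min(1,x/y)$. For each block $[2^\ell,2^{\ell+1})$ of positive $\bar\mu$-mass, let
$$w_\ell=\frac{\bar\mu([2^\ell,2^{\ell+1}))}{\Lambda(2^\ell)},\qquad m_\ell=\lfloor w_\ell/\epsilon\rfloor.$$
Add the ticks $\lceil a2^{\ell+1}/(m_\ell+1)\rceil$, for $1\le a\le m_\ell$, that are at most $B$. This completes $Y$.

For a coarse tick $x$ in block $\ell$, Lemma 7(c) applies with $\Delta=2x\epsilon/w_\ell$. Convexity gives $\psi_Y(t)\le\mathbb E\psi_Y(\bar t)$. Therefore
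$$\bar g-g_Y\le\sum_x\bar\mu(x)(\psi_Y(x)-z^x)\le O(\epsilon)\sum_\ell\Lambda(2^\ell)\min\Big((s2^\ell)^2,\frac1{s2^\ell}\Big).$$
Since $1-z^x\ge\frac12\min(1,sx)$, we have $\Lambda(y)\le2\bar g\max(1,1/(sy))$. It follows that
$$\bar g-g_Y\le O(\epsilon)\,\bar g\sum_\ell\min\Big(s2^\ell,\frac1{s2^\ell}\Big)=O(\epsilon)\,\bar g.$$
For small $\epsilon_0$, this gives $g_Y\ge\bar g/2$. An unsaturated clock thus satisfies (5), and the stated inequality follows.

*Counting.* There are $O(\epsilon^{-1}\log(1/\zeta))$ coarse ticks, so it suffices to show $\sum_\ell w_\ell=O(\log(1/\rho))$. As $\Lambda$ is nonincreasing, this sum is at most $\sum_{x\ge1}\bar\mu(x)/\Lambda(x)$. Each term of the latter is at most $1$, which accounts for the tick $B$.

Let $x_1<\dots<x_p$ be the ticks defined by $L$. For $1<a<p$,
$$\frac{\bar\mu(x_a)}{\Lambda(x_a)}\le\frac{x_a\bar\mu(x_a)}{\bar L(x_a)}\le\ln\frac{\bar L(x_a)}{\bar L(x_{a-1})}.$$
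We have $\bar L(x_1)\ge L(x_1)\ge\rho$ and $\bar L(x_{p-1})\le L(x_p-1)<2/\rho$. So these ticks contribute at most $2+\ln(2/\rho^2)$.

Now let $x_1<\dots<x_p$ be the ticks defined by $T$. For $1<a<p$,
$$\frac{\bar\mu(x_a)}{\Lambda(x_a)}\le\frac{\bar\mu(x_a)}{\bar T(x_a)}\le\ln\frac{\bar T(x_a)}{\bar T(x_{a+1})}.$$
Here $\bar T(x_2)\le T(x_1+1)<2K/\rho$ and $\bar T(x_p)\ge T(x_p)\ge\rho K$, which gives the same bound. ∎

### 5.3. Assembling the graph

Take the system of Lemma 6, with matrices $M,\Gamma,P$. Split each group into at most $k$ *bundles*, which inherit its $r,B,K$. Give each bundle a clock, and complete $H$ by step 4 of Algorithm 1. This is possible because $R_i\le1$.

**Lemma 9.** *Fix $s$. Suppose each unsaturated bundle has a number $m\in[0,g/2]$ with*
$$g-g_Y\le m+O(\eta^2)\big(g+s+K\min(1,sB)\big).$$
*Then there is a matrix $E\ge0$ such that $P^E=s(M-E)^{-1}$ satisfies $\|P^H-P^E\|=O(k^2\eta)$. It is a sum of one nonnegative matrix per unsaturated bundle, of total at most $m$ and supported on the pairs $(r,j)$ that the bundle joins.*

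*Proof.* Loops at nodes of $S$ do not affect $M$. So the system of $H$ has matrix $M-E^H$, where each bundle contributes a nonnegative matrix of total $g-g_Y$ to $E^H$. It has the same numbers $e_{ij}$ as $f$. Obtain $E$ by keeping the contributions of the unsaturated bundles, each scaled down to total $m$ if it exceeds $m$.

Since $E\mathbf 1\le\kappa/2$, we have $\|\Gamma E\|\le1/2$. The matrix $\Gamma^E=(M-E)^{-1}$ equals $\Gamma+\Gamma E\Gamma^E$. By (F1), the entries of its column $r$ are at most $2\Gamma_{rr}$.

As $E\le E^H$, we have $P^H\ge P^E\ge0$. So it suffices to bound $v=(P^H-P^E)\mathbf 1$. Let $Z$ be the set of starts of saturated bundles. For $r\in Z$ we have $\kappa_r^H\ge g_Y\ge(s+K)/(2\zeta)$, and Lemma 6(b) gives $v_r\le4k\zeta/\eta$. Moreover,
$$(M-E)v=(E^H-E)P^H\mathbf 1\le(E^H-E)\mathbf 1.$$
Stopping the chain of $M-E$ on reaching $Z$ yields
$$v_i\le\frac{4k\zeta}\eta+\sum_{r\notin Z}2\Gamma_{rr}\big((E^H-E)\mathbf 1\big)_r.$$
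For each bundle, $\Gamma_{rr}(g+s)\le\Gamma_{rr}\kappa_r\le1$. Together with Lemma 6(a), this shows that each of the at most $2k^2$ bundles contributes $O(\eta)$. ∎

*Proof of Theorem 4.* Use one bundle per group. Apply Lemma 8 with $\epsilon$ a small constant times $\varepsilon$, so that Lemma 9 holds with $m=\varepsilon g/2$. The graph has $O(\frac k\varepsilon\log\frac k\delta)$ nodes and does not depend on $s$.

For each $s$, we have $\|\Gamma E\|\le\varepsilon/2$ and $P^Ex-Px=\Gamma EP^Ex$. Hence
$$\|P^Ex-Px\|\le\frac{\varepsilon/2}{1-\varepsilon/2}\|Px\|\le\varepsilon\|Px\|.$$
Replacing $P^E$ by $P^H$ and $P$ by $P^G$ costs $O(k^3\eta)\|x\|\le\delta\|x\|$.

For the running time, note that on each of the $\ell^*$ dyadic blocks, every system used has the form $f(t)=C_\ell W_{SU}W_{UU}^{t-1}W_{US}$ for a $k\times k$ matrix $C_\ell$. Sums of $f(t)$, $tf(t)$ or $z^tf(t)$ over an interval within a block take $O(\ell^*)$ matrix products, by repeated doubling. The clusters and the factors $\lambda$ then follow from linear systems. The ticks follow by binary search, and the edge weights from interval sums. ∎

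### 5.4. Preserving each PPV with relative error

One clock for each group and each endpoint gives an entrywise guarantee.

**Theorem 10.** *Under the assumptions of Theorem 4, there is a weighted directed graph $H$ with $O(\frac{k^2}\varepsilon\log^5\frac k\delta)$ nodes, including $S$, that satisfies (2) for all $i,j\in S$. Its construction is polynomial in the same parameters.*

We need a clock that is also accurate when few excursions survive. Write $|\mu|=\sum_t\mu(t)$ and $\phi=\sum_t\mu(t)z^t=|\mu|-g$.

**Lemma 11.** *In the setting of Lemma 8, there is a clock with $O(\epsilon^{-1}\log^4(1/\zeta))$ ticks that, at every $s>0$, is saturated or satisfies*
$$g-g_Y\le O(\epsilon)\min(g,\phi)+O(\sqrt\zeta)\big(g+s+K\min(1,sB)\big).$$

*Proof.* Assume $\mu\ne0$, and start with the ticks of Lemma 8. By Lemma 7(b), further ticks preserve its conclusion, which settles the case $g\le\phi$. So suppose $\phi<g$, and hence $|\mu|\le2g$.

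Put $u=\lceil\ln(1/\zeta)\rceil$. For each $a\ge0$ with $2^a\zeta\le1$, let $x_a$ be the least $t$ with $\mu([1,t])\ge2^a\zeta|\mu|$. Let $\mu_a$ be the restriction of $\mu$ to the open interval $(x_a,x_{a+1})$, where the last interval ends at $B+1$. Then $|\mu_a|\le\mu([1,x_a])$. For each of these $O(u)$ indices, add:

- the ticks of Lemma 8 for $\mu_a$, if it is nonzero, with $|\mu_a|$ in place of $K$;
- the multiples of $\lfloor\Delta_a\rfloor+1$ up to $\min(ux_a,B)$, where $\Delta_a=\epsilon x_a/u^2$.

This adds $O(u^4/\epsilon)$ ticks.

Let $x_a\le t\le\min(ux_a,B)$, and let $x$ be the last tick not exceeding $t$. Then $t-x\le\Delta_a$. Put $\omega=\ln(1/z)\ge\alpha$. If $\omega t\le u$, then $\alpha^2x\Delta_a\le\epsilon$ and $\omega\Delta_a\le\epsilon$. Lemma 7 then gives $\psi_Y(t)\le\psi_Y(x)\le(1+O(\epsilon))z^t$. For larger $s$, monotonicity bounds $\psi_Y(t)$ by its value at $\omega t=u$. So for all $s$,
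$$\psi_Y(t)\le(1+O(\epsilon))z^t+O(\zeta).\tag{7}$$
If $z^{x_a}\le1/e$, then (7) also holds for $t>ux_a$, since $\psi_Y(t)\le\psi_Y(ux_a)=O(\zeta)$.

The lengths satisfying (7) contribute $O(\epsilon)\phi+O(\zeta)|\mu|$ to $g-g_Y$. The lengths below $x_0$ contribute at most $\zeta|\mu|$.

Every other length belongs to some $\mu_a$ with $z^{x_a}>1/e$. If $a^*$ is the largest such index, these pieces have total mass at most $2\mu([1,x_{a^*}])\le2e\phi$. A clock for $\mu_a$ with parameter $|\mu_a|$ is never saturated, because its $g_Y$ is at most $|\mu_a|$. By Lemma 8, these pieces contribute $O(\epsilon)\phi+O(u\zeta)s+\zeta|\mu|$. Since $u\zeta=O(\sqrt\zeta)$, the lemma follows. ∎

*Proof of Theorem 10.* Split each group into bundles by endpoint, and put $\varepsilon_1=\varepsilon/(16\ln(1/\delta))\le1/4$. Apply Lemma 11 with $\epsilon$ a small constant times $\varepsilon_1$. This gives the stated size, and Lemma 9 holds with $m=\varepsilon_1\min(g,\phi)$.

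The matrix $F=E/\varepsilon_1$ satisfies $0\le F\le\Phi$ and $F\mathbf 1\le\kappa-s\mathbf 1$. So $M-F$ has row sums at least $s$, and the entries of $P^F=s(M-F)^{-1}$ lie in $[0,1]$. Since $1+\varepsilon_1y\le(1+y)^{2\varepsilon_1}$ on $[0,1]$,
$$\Phi_{ab}+E_{ab}\le\Phi_{ab}^{1-2\varepsilon_1}(\Phi_{ab}+F_{ab})^{2\varepsilon_1}.$$
Expand $P^E_{ij}$ over walks $i=i_0,\dots,i_l=j$:
$$P^E_{ij}=\sum\frac s{s+R_j}\prod_{a<l}\frac{(\Phi+E)_{i_ai_{a+1}}}{s+R_{i_a}}.$$
The same expansion holds for $P$ and $P^F$, so Hölder's inequality gives
$$P_{ij}\le P^E_{ij}\le P_{ij}^{1-2\varepsilon_1}(P^F_{ij})^{2\varepsilon_1}\le P_{ij}^{1-2\varepsilon_1}.$$
If $P_{ij}\ge\delta^4$, the right side is at most $e^{\varepsilon/2}P_{ij}\le(1+\varepsilon)P_{ij}$. Otherwise it is at most $\delta^2\le\delta/2$. Lemmas 6 and 9 add $O(k^3\eta)\le\delta/2$. The running time is bounded as before. ∎

Global PageRank can be handled with a source node, as in Vattani et al. (2011). Given a personalization vector $\mathbf r$ on $V$, add to $G$ and to $S$ a node with out-weights $\mathbf r$ and no incoming edges. Its PPV at $j\in S$ is $(1-\alpha)\mathbf p^G_{\mathbf r}(j)$. So Theorem 10 also recovers $\mathbf p^G_{\mathbf r}(j)$ to within $\varepsilon\,\mathbf p^G_{\mathbf r}(j)+\delta/(1-\alpha)$, for every $\alpha$.

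## Conclusions

A graph that approximately preserves the PPVs on a subset can be built before the restart probability is known, at a size that depends only on $k$ and the accuracy. For the operator guarantee, with $\varepsilon\le1/10$ and $\delta\le\min(\varepsilon^2,1/k)$, the optimal size is $\Theta(\frac k\varepsilon\log\frac1\delta)$.

Two logarithmic gaps remain. For a small, purely additive $\ell_1$ error $\varepsilon$, our bounds are $\Omega(k/\varepsilon)$ and $O(\frac k\varepsilon\log\frac k\varepsilon)$. For entrywise relative error, the power of the logarithm is open.
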